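\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\begin{document}

\title{Pooling by Markov Chain Substitution under Poisson Demand: The Optimal Mismatch Cost up to a Logarithmic Factor for Bounded Cost Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a retailer who stocks $n$ products under a joint limit on the number of units. Demand is Poisson, and customers who meet a stockout substitute according to an arbitrary transient Markov chain. Deliveries of all products arrive together, after a fixed or random time that is independent of demand. For ratios of overage to underage cost bounded above and below, we determine the optimal mismatch cost of every instance within a factor $O(\log n)$. It is given by a deterministic program in the hitting probabilities of the chain, plus a multiple of the mean absolute deviation of the replenishment time. The logarithm cannot be removed from this formula. If the capacity covers mean demand and each product has mean demand at least one per cycle, we compute an $O(\log n)$-approximate policy for arbitrary margins, in randomized pseudo-polynomial time. For equal margins neither condition is needed and the time is polynomial. With two margins and a smaller capacity, no polylogarithmic approximation is possible in such time, under the randomized Exponential Time Hypothesis.
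\end{abstract}

\section{Introduction}

Substitution pools demand. A customer who accepts a second choice turns a shortage of one product and a surplus of another into a sale. The two extremes of this effect are classical. With $n$ identical products stocked separately, the optimal expected cost of shortages and unsold units grows like $n$. With complete pooling it grows like $\sqrt n$ \citep{eppen}. A real product category lies in between. Its customers search along a network of acceptable alternatives and may give up at each step, and the retailer does not direct their search.

\cite{bk} analyze this process for two products. They derive the distribution of the inventory levels and prove that the profit is submodular. They then examine numerically how substitution, storage capacity and replenishment time uncertainty combine, and explain their findings by partial pooling. This leaves two questions. How much pooling does a given substitution network provide? Which order quantities realize it?

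In this paper we address both questions for any number of products. We measure a policy by its \emph{mismatch cost}, the amount by which its profit falls below the profit attainable with deterministic demand and unlimited storage. Without substitution this is the usual newsvendor cost. The constants in this introduction depend only on a two-sided bound for the ratios of overage to underage cost.

Our main result determines the optimal mismatch cost within a factor $O(\log n)$. It holds for every transient substitution matrix, all demand rates and margins, every limit on the number of stored units, and every exogenous replenishment time with finite mean. The cost is of order $R+D$. Here $D$ measures the variability of the replenishment time, and $R$ comes from adding one square-root constraint per stocked product to the fluid linear program.

This program is not convex. For equal margins a monotone iteration solves it within a constant factor. For arbitrary margins we show that a lifted linear program, based on stochastic orders, has no relaxation gap. This gives an $O(\log n)$-approximation in pseudo-polynomial time, provided the capacity covers mean demand and no product has very small demand. Some restriction on capacity is necessary: under the randomized Exponential Time Hypothesis, a tight capacity rules out every polylogarithmic factor.

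Models with fixed substitution proportions are studied by \cite{parlar} and \cite{netessine}, and dynamic customer choice by \cite{mahajan}. The $n$-product form of the model of \cite{bk} is the Markov chain choice model of \cite{blanchet}, whose fluid program is analyzed in \cite{ft}.

Two papers are closest to ours. For $B$ customers, \cite{mouchtaki} compute order quantities whose gap to the fluid program is $\tilde O(\sqrt{nB})$ under Markov chain choice. \cite{zmt} obtain $O(n+\sqrt{nB})$ for general choice models, and a bound independent of $n$ for the multinomial logit model. These are upper bounds over a class of instances. The optimal gap of a particular instance can be polynomially smaller than $\sqrt{nB}$, and we compare against that optimum. We know of no earlier guarantee of this kind for Markov chain substitution.

Another line of work maximizes revenue under a capacity constraint, without purchase costs. \cite{fhz} reduce this problem to static assortment optimization. \cite{su} obtain a factor $1-1/e-\epsilon$ for Markov chain choice with equal prices. Such guarantees allow a loss proportional to demand, so they do not detect pooling. Approximation of newsvendor costs on networks has been studied when the firm itself moves the stock, for example by \cite{fg}.

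Two of our tools have precedents elsewhere. The sales process is a form of internal diffusion limited aggregation, where hitting probabilities and the associated martingales are used by \cite{lbg} and \cite{jls}. Coupling marginal distributions by their quantiles is a standard device in submodular minimization \citep{lovasz,bach}.

Section 2 presents the model and the deterministic program. Sections 3 and 4 prove the cost formula for fixed and random replenishment times. Section 5 contains the algorithms and the hardness result, Section 6 examples, and Section 7 conclusions.

\section{Model description}

Customers whose first choice is product $i\in\{1,\dots,n\}$ arrive in independent Poisson processes with rates $\lambda_i\ge0$. A customer who inspects $i$ buys one unit if it is available. Otherwise she inspects $j$ next with probability $p_{ij}$, and leaves with the remaining probability. We assume that $P=(p_{ij})$ is transient, that is, $G=\sum_{k\ge0}P^k$ is finite. The probability that a search started at $k$ reaches $i$, when all shelves are empty, is
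\[
f^i_k=G_{ki}/G_{ii}.
\]

Each cycle starts with stock $Q\in\mathbb Z_+^n$, where $|Q|=\sum_iQ_i\le C$ and $C\in\mathbb Z_+\cup\{\infty\}$. Its length $T$ is independent of demand and has mean $t\in(0,\infty)$. Let $b=t\lambda$ and $B=|b|$. As in \cite{bk}, product $i$ has price $r_i$, purchase cost $c_i$ and end-of-cycle holding cost $h_i$. The margin $m_i=r_i-c_i$ and the overage cost $o_i=c_i+h_i$ are assumed positive, and we put
\[
\kappa=\max_i\max\{o_i/m_i,\ m_i/o_i\}.
\]
If $S(u)$ denotes sales up to time $u$ and $I=Q-S(T)$, the expected cycle profit is $\Pi(Q)=E[m\cdot S(T)-o\cdot I]$.

Call $g\ge0$ \emph{excessive} if $g\ge Pg$. The vectors $\mathbf 1$ and $f^i$ are excessive. Let $v$ be the smallest excessive vector with $v\ge m$, and let $w=v-Pv$. Then $v=Gw$, $v\ge v_if^i$ and $\max_i v_i=\max_i m_i$. The \emph{mismatch cost} and its optimum are
\[
M(Q)=v\cdot b-\Pi(Q),\qquad M^*=\min_{|Q|\le C}M(Q).
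\]

For a real vector $q\ge0$ define
\[
y_i(q)=\sum_kf^i_k(b_k-q_k),\qquad V_i(q)=\sum_k(f^i_k)^2q_k,\qquad \Delta(q)=v\cdot b-m\cdot q.
\]
The fluid program is $\max\{m\cdot q:q\ge0,\ y(q)\ge0\}$, and by duality its value is $v\cdot b$. We strengthen its constraints. For $z>0$ let
\[
\F_z=\Big\{q\ge0:\ y_i(q)\ge\max\{z^2,\,z\sqrt{V_i(q)}\}\text{ whenever }q_i>0\Big\},
\]
and define
\begin{equation}\label{R}
R=\min\{\Delta(q):q\in\F_1,\ |q|\le C\},\qquad D=(\lambda\cdot v)\,E|T-t|.
\end{equation}
Our logarithmic factor is
\[
L=\log(2\kappa n_*),\qquad n_*=\min\{n,\ \max_iv_i/w_i\},
\]
where $v_i/0=\infty$.

The next two lemmas are proved in the appendix.

\begin{lem}\label{exc}
Let $g$ be excessive.

(a) Let $\alpha_k(J)$ be the sales rate of $k$ when the set $J$ is offered. Then $\sum_{k\in J}\alpha_k(J)g_k\le\lambda\cdot g$, with equality if $g=f^i$ and $i\in J$.

(b) Suppose $q\ge0$ and $y_j(q)\ge z\sqrt{V_j(q)}$ whenever $q_j>0$. Then
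\[
g\cdot(b-q)\ge z\Big(\sum_kq_kg_k^2\Big)^{1/2}.
\]
If $q\in\F_z$, then also $g\cdot(b-q)\ge z^2g_i$ whenever $q_i>0$.
\end{lem}

Taking $g=f^i$ and $g=\mathbf 1$ in (b) gives $y_i\ge z\sqrt{V_i}$ for \emph{all} $i$, and $|q|\le B$.

We also describe $q$ by its \emph{overflow} $\ell=G^\top(b-q)$, so that $\ell_i=G_{ii}y_i(q)$. With $A(\ell)=b+P^\top\ell$ we have
\begin{equation}\label{flow}
\begin{gathered}
q=A(\ell)-\ell,\qquad |q|=B-(\mathbf 1-P\mathbf 1)\cdot\ell,\\
\Delta(q)=w\cdot\ell+(v-m)\cdot q.
\end{gathered}
\end{equation}

\begin{lem}\label{var}
Let $\sigma_i^2=\sum_k(f^i_k)^2b_k$ and $\eta_i=2-1/G_{ii}\in[1,2)$. Let
\[
\gamma_{ij}=\sum_kp_{jk}(f^i_k)^2-\Big(\sum_kp_{jk}f^i_k\Big)^2\ge0.
\]
Then
\[
V_i(q)+\eta_iy_i(q)=W_i(\ell):=\sigma_i^2+\sum_j\gamma_{ij}\ell_j .
\]
\end{lem}

The two terms of $W_i$ are the variance due to arrivals and the variance due to the choices of substituting customers. The essential point is that $W_i$ is affine with nonnegative coefficients.

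For $x\ge0$, let $\Lambda(x)$ be the greatest $\ell$ with $0\le\ell\le x$ and $\ell\le A(\ell)$. It exists because this set is compact and closed under maxima, and it is found by linear programming. It satisfies $\ell=\min\{A(\ell),x\}$, since otherwise a coordinate could be raised.

\begin{lem}\label{scale}
Let $q\in\F_z$ have overflow $\ell$, let $K\ge1$, and let $q'$ have overflow $\ell'=\Lambda(K\ell)$. Then $q'\in\F_{z\sqrt K}$, $\Delta(q')\le K\Delta(q)$ and $|q'|\le|q|$.
\end{lem}

\begin{proof}
We have $q'\ge0$ and $\ell\le\ell'\le K\ell$, so $|q'|\le|q|$ by \eqref{flow}. If $q'_i>0$, then $\ell'_i=K\ell_i$ and $q_i'\le KA_i(\ell)-K\ell_i=Kq_i$. Thus $q'\le Kq$, and \eqref{flow} gives $\Delta(q')\le K\Delta(q)$.

For such an $i$ we have $q_i>0$, $y_i(q')=Ky_i(q)$ and $W_i(\ell')\le KW_i(\ell)$. Lemma \ref{var} gives $V_i(q')\le KV_i(q)$. Hence $y_i(q')\ge\max\{Kz^2,z\sqrt{KV_i(q')}\}$.
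\end{proof}

\section{Fixed Replenishment Time}

In this section we show that $R$ determines the optimal cost when $T$ is constant.

\begin{thm}\label{fixed}
There is an absolute constant $a_0>0$ such that, if $T=t$,
\[
a_0\kappa^{-2}R\ \le\ M^*\ \le\ 16LR .
\]
There are instances with $\kappa=1$ and $n\to\infty$ for which $M^*/R=\Omega(\log n)$.
\end{thm}

The instances are given in the appendix. For the inequalities, we first turn a solution of the program into a policy, and then a policy into a solution.

\begin{lem}\label{upper}
Let $T=t$, $z^2\ge8L$, $q\in\F_z$ and $|q|\le C$. A random $Q\in\mathbb Z_+^n$ with $|Q|\le C$ and $EM(Q)\le2\Delta(q)$ can be sampled in polynomial time.
\end{lem}

\begin{proof}
Dependent rounding \citep{gandhi} rounds each $q_k$ to an adjacent integer $Q_k$, with $EQ=q$ and $|Q|\le\lceil|q|\rceil$. Moreover, the probability that all coordinates in a set are rounded up is at most the product of their individual probabilities. Expanding the product, for every $x\ge0$ we obtain
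\begin{equation}\label{round}
E\prod_k(1+x_k)^{Q_k}\le e^{x\cdot q}.
\end{equation}

If $q_i=0$, then $I_i=0$. Fix $i$ with $q_i>0$, write $f=f^i$, and let $0<\theta\le1/2$. Given $Q$, consider
\[
Z(u)=e^{\theta u\lambda\cdot f}\prod_k(1-\theta f_k)^{S_k(u)}.
\]
By Lemma \ref{exc}(a), $Z$ is a martingale until $i$ sells out. Hence $E[Z(t)1_{\{I_i\ge1\}}\mid Q]\le1$. Since $S(t)=Q-I$ and $(1-\theta)^{-I_i}\ge\theta I_i$,
\[
\theta E[I_i\mid Q]\le e^{-\theta b\cdot f}\prod_k(1-\theta f_k)^{-Q_k}.
\]
Now $(1-x)^{-1}\le1+x+2x^2$ on $[0,1/2]$, so \eqref{round} yields
\[
EI_i\le\theta^{-1}\exp\big(-\theta y_i(q)+2\theta^2V_i(q)\big).
\]
Let $\rho_i=\max\{z,\sqrt{V_i(q)}\}$, so that $y_i(q)\ge z\rho_i$. The choice $\theta=z/(4\rho_i)$ gives $EI_i\le4\rho_iz^{-1}e^{-z^2/8}$.

Lemma \ref{exc}(b) with $g=v\ge v_if^i$ gives $v_iz\rho_i\le v\cdot(b-q)\le\Delta(q)$. Also $v_iz\rho_i\le v_i\ell_i$, and $w\cdot\ell\le\Delta(q)$. Together these imply $\sum_{i:q_i>0}v_iz\rho_i\le n_*\Delta(q)$. Since $m_i+o_i\le2\kappa v_i$,
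\begin{align*}
EM(Q)&=\Delta(q)+\sum_i(m_i+o_i)EI_i\\
&\le\big(1+8\kappa n_*z^{-2}e^{-z^2/8}\big)\Delta(q)\le2\Delta(q).\qedhere
\end{align*}
\end{proof}

We prove the converse for random $T$ and a larger class of policies. A \emph{controlled policy} chooses $Q$ with $|Q|\le C$, then learns $T$, and may hide any products at any time on the basis of the past. Customers treat hidden products as unavailable.

\begin{lem}\label{lower}
For every distribution of $T$, every controlled policy has mismatch cost $M\ge a_0\kappa^{-2}R$.
\end{lem}

\begin{proof}
Let $s=ES(T)$, $\iota=Q-s$ and $q=(s-\iota/\kappa)^+$. Then $|q|\le C$. The profit is $m\cdot s-o\cdot\iota\le m\cdot q$, so $\Delta(q)\le M$. We show that $q\in\F_{a_1/\kappa}$ for an absolute constant $a_1\in(0,1/2]$. Lemma \ref{scale} then gives $R\le(\kappa/a_1)^2M$.

Let $J$ be the support of $q$, fix $i\in J$, and write $f=f^i$. Put
\[
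X(u)=\sum_{k\in J}f_kS_k(u),\qquad H=\sum_{k\in J}f_kQ_k,\qquad U=\sum_{k\in J}f_k^2Q_k .
\]
Since $Q_i\ge1$ and $q\le Q$, we have $U\ge\max\{1,V_i(q)\}$. Let $Y$ be the compensator of $X$, with $T$ known at time zero. Lemma \ref{exc}(a) gives $Y(u)\le u\lambda\cdot f$. Thus
\[
\xi_1=T\lambda\cdot f-Y(T)\ge0,\qquad \xi_2=H-X(T)\ge0.
\]
With $\delta=E\xi_1+E\xi_2$ we have
\begin{equation}\label{ydelta}
y_i(q)=E\xi_1+\kappa^{-1}E\xi_2\ge\delta/\kappa .
\end{equation}

The variable $Z=X(T)-Y(T)$ has conditional mean zero given $T$, and differs from $\xi_1-\xi_2$ by a function of $T$. Therefore $Z=\xi_1-\xi_2-E[\xi_1-\xi_2\mid T]$ and $E|Z|\le2\delta$.

The quadratic variation of $X-Y$ at $T$ is $\sum_{k\in J}f_k^2S_k(T)$, which lies between $U-\xi_2$ and $U$. So $EZ^2\ge U-\delta$, and the Burkholder--Davis--Gundy inequality gives $EZ^4\le a_2U^2$ with $a_2$ absolute. If $\delta\le U/2$, H\"older's inequality yields
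\[
2\delta\ge E|Z|\ge\frac{(EZ^2)^{3/2}}{(EZ^4)^{1/2}}\ge\sqrt{\frac U{8a_2}} .
\]
Otherwise $\delta>U/2\ge\sqrt U/2$. In both cases $\delta\ge a_1\sqrt U$, and \eqref{ydelta} completes the proof.
\end{proof}

Lemma \ref{lower} is the lower bound of Theorem \ref{fixed}. For the upper bound, apply Lemma \ref{scale} with $K=8L$ to a minimizer in \eqref{R}, and then Lemma \ref{upper}.

\section{Random Replenishment Time}

A random cycle length moves all demands in the same direction. The next theorem shows that no substitution network pools this risk.

\begin{thm}\label{random}
For every replenishment time that is independent of demand and has finite positive mean,
\[
\max\Big\{\frac{a_0R}{\kappa^2},\ \frac D{2\kappa}\Big\}\ \le\ M^*\ \le\ 16LR+\kappa D .
\]
The lower bound holds for all controlled policies.
\end{thm}

\begin{proof}
For a controlled policy let $\mu(T)=E[m\cdot S(T)\mid T]$. Then $\mu(T)\le m\cdot Q$, and $\mu(T)\le T\lambda\cdot v$ by Lemma \ref{exc}(a). Hence
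\begin{align*}
M&\ge E[T\lambda\cdot v-\mu(T)]+\kappa^{-1}E[m\cdot Q-\mu(T)]\\
&\ge\kappa^{-1}E|T\lambda\cdot v-m\cdot Q|\ \ge\ D/(2\kappa).
\end{align*}
The last step uses $E|X-EX|\le2E|X-x|$ for any constant $x$. With Lemma \ref{lower}, this proves the lower bound.

For fixed $Q$, the expected profit of a cycle of length $u$ is $(m+o)\cdot ES(u)-o\cdot Q$. It is nondecreasing in $u$, with slope at most $2\kappa\lambda\cdot v$ by Lemma \ref{exc}(a). Replacing $t$ by $T$ therefore raises $M(Q)$ by at most $2\kappa(\lambda\cdot v)E(t-T)^+=\kappa D$. Now apply Theorem \ref{fixed}.
\end{proof}

In particular, hiding products and learning $T$ after ordering reduce the optimal cost by a factor of at most $O(\kappa^2L)$.

\section{Optimization Algorithm}

In this section the data are rational. The algorithms use only the mean of $T$.

\begin{thm}\label{alg}
A randomized algorithm finds $Q$ with $|Q|\le C$ and $EM(Q)=O(\kappa^2L)\,M^*$ in each of the following cases.

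(a) All margins are equal and $C$ is arbitrary, or $m\ge Pm$ and $C\ge B$. The running time is polynomial.

(b) The margins are arbitrary, $C\ge B$, and $\sigma_i^2\ge1$ for all $i$. The expected running time is polynomial in the input length, $B$ and $\max_iG_{ii}$.
\end{thm}

The condition $\sigma_i^2\ge1$ holds whenever $b_i\ge1$. The number $G_{ii}$ is at most the expected length of a search from $i$ through empty shelves.

\medskip\noindent\underline{Algorithm}
\begin{itemize}
\item Find $q\in\F_{1/2}$ with $|q|\le C$ and $\Delta(q)\le17R$.
\item Apply Lemma \ref{scale} with an integer $K\in[32L,64L]$.
\item Round the result as in Lemma \ref{upper}.
\end{itemize}

By the proof of Theorem \ref{random}, the expected cost is $O(LR)+\kappa D=O(\kappa^2L)M^*$. It remains to implement the first step. For $x\ge0$ and $\ell\ge0$ put
\[
\phi_i(x)=(x/G_{ii})^2+\eta_ix/G_{ii},\qquad F_i(\ell)=\phi_i^{-1}(W_i(\ell)).
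\]
By Lemma \ref{var}, $y_i\ge\sqrt{V_i}$ is equivalent to $\ell_i\ge F_i(\ell)$ when $q,\ell\ge0$. Every $q\ge0$ has overflow at most $\ell^0=G^\top b$.

\begin{proof}[Proof of Theorem \ref{alg}(a)]
Here $v=m$, so $\Delta=w\cdot\ell$. Let $\Phi_i=\max\{G_{ii},F_i\}$. The constraint of $\F_1$ for product $i$ reads $\ell_i\ge\Phi_i(\ell)$. We claim that
\begin{equation}\label{contract}
\Phi(K\ell)\le K^{3/4}\Phi(\ell)\qquad(K\ge1).
\end{equation}
Indeed, $y=\Phi_i(\ell)/G_{ii}\ge1$ satisfies $y/(y+\eta_i)\ge1/3$. The weighted arithmetic--geometric mean inequality then gives
\[
K^{3/2}y^2+K^{3/4}\eta_iy\ge K(y^2+\eta_iy)\ge W_i(K\ell).
\]

Starting from $\ell^0$, let $x^k$ be $\Phi(\ell^k)$ with its entries rounded up to powers of two, and let $\ell^{k+1}=\Lambda(x^k)$. These maps are monotone and $\ell^1\le\ell^0$, so the sequence decreases. A product stocked under $\ell^{k+1}$ has $\ell_i^{k+1}=x^k_i\ge\Phi_i(\ell^{k+1})$. Thus every iterate gives a point of $\F_1$.

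Let $\ell^*$ be the overflow of a minimizer of $\Delta$ over $\F_1$. Suppose $x^k\le K\Phi(\ell^*)$ with $K\ge1$, and put $u=(\ell^{k+1}-K\ell^*)^+$. If $u_i>0$, then $\ell_i^*<\Phi_i(\ell^*)$. So $\ell^*_i=A_i(\ell^*)$, and $u_i\le(P^\top u)_i$. Hence $u\le P^\top u$, and transience forces $u=0$. By \eqref{contract}, $x^{k+1}\le2K^{3/4}\Phi(\ell^*)$.

Lemma \ref{var} at $q=0$ gives $F_i(\ell^0)\le G_{ii}B$, so we may start with $K=2\max\{1,B\}$. After $O(\log\log(B+3))$ iterations we have $K\le17$, and the next iterate has $\Delta\le17R$.

If $C\ge B$, this point is feasible. If the margins are equal and $|q|>C$, scale $q$ down to $|q|=C$. It remains in $\F_1$, and its cost is $m_1(B-C)\le R$.
\end{proof}

For arbitrary margins, more overflow can be desirable, because it sends customers to more profitable products. It also creates variance. To handle this tradeoff let
\[
\G=\{q\ge0:\ y_i(q)\ge\sqrt{V_i(q)}\text{ for all }i\}.
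\]
On $\G$, Lemma \ref{var} gives $y_i^2+2y_i\ge\sigma_i^2$. If $\sigma_i^2\ge1$ for all $i$, it follows that
\begin{equation}\label{ymin}
y_i\ge0.4\,\sigma_i\ge0.4\quad\text{on }\G,\qquad \F_1\subseteq\G\subseteq\F_{1/2}.
\end{equation}

We replace each $\ell_i$ by a random variable $X_i$ on a finite grid in $[0,\ell^0_i]$. For every $i$ and every grid vector $x$ we require
\begin{align}
E\big(X_i-A_i(x)\big)^+&\le\sum_jp_{ji}E(X_j-x_j)^+,\label{U}\\
E\big(W_i(x)-\phi_i(X_i)\big)^+&\le\sum_j\gamma_{ij}E(x_j-X_j)^+.\label{Lo}
\end{align}
These constraints are linear in the $n$ marginal distributions. They hold for the point mass at the overflow $\ell$ of any $q\in\G$, because $\ell_i\le A_i(\ell)$ and $\phi_i(\ell_i)\ge W_i(\ell)$. The next lemma is the converse. We write $X_i(u)$, $0\le u<1$, for the nonincreasing right-continuous quantile function of $X_i$.

\begin{lem}\label{exact}
Suppose \eqref{U} and \eqref{Lo} hold for all $i$ at the vectors $x=X(u)$, $0\le u<1$. Then the vector $\bar q$ with overflow $EX$ lies in the convex hull of $\G$.
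\end{lem}

\begin{proof}
At $x=X(u)$, the right side of \eqref{U} equals $\int_0^u(A_i(X)-A_i(x))$. The left side is at least $\int_0^u(X_i-A_i(x))$. Treating \eqref{Lo} in the same way on $[u,1)$, we obtain for all $u$
\begin{equation}\label{orders}
\int_0^uX_i\le\int_0^uA_i(X),\qquad \int_u^1W_i(X)\le\int_u^1\phi_i(X_i).
\end{equation}

Partition $[0,1)$ into finitely many intervals on which $X$ is constant. Let $\mathcal K$ be the set of step functions $Y$ on this partition that have nonincreasing coordinates, satisfy $0\le Y\le\ell^0$, and satisfy
\[
\int_0^uY_j\ge\int_0^uX_j\quad\text{for all $j$ and $u$, with equality at }u=1 .
\]
This set is compact and convex, and contains $X$. For $Y\in\mathcal K$, \eqref{orders} gives
\[
\int_0^uA_i(Y)\ge\int_0^uX_i,\qquad\int_u^1\big(W_i(Y)-\phi_i(X_i)\big)\le0 .
\]
By concavity of $\phi_i^{-1}$,
\[
F_i(Y)-X_i\le\frac{W_i(Y)-\phi_i(X_i)}{\phi_i'(X_i)}.
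\]
The weight $1_{[u,1)}/\phi_i'(X_i)$ is a nonnegative nondecreasing step function. It is therefore a nonnegative combination of indicators $1_{[u',1)}$, and we conclude that $\int_u^1F_i(Y)\le\int_u^1X_i$.

Put $Y_i^-=\min\{A_i(Y),F_i(Y)\}$ and $Y_i^+=A_i(Y)$. Both are nonincreasing, and $\int_0^1Y_i^-\le EX_i\le\int_0^1Y_i^+$. Starting from $Y_i^-$, raise the values to $Y_i^+$ one interval at a time, from left to right, until the integral equals $EX_i$. The last interval may be raised only partly. Call the result $\Psi_i(Y)$.

The function $\Psi_i(Y)$ is nonincreasing and depends continuously on $Y$. It lies between $0$ and $A_i(\ell^0)=\ell_i^0$. At each partition point $u$, it equals $Y_i^+$ on $[0,u)$ or equals $Y_i^-$ on $[u,1)$. In either case the inequalities above give $\int_0^u\Psi_i(Y)\ge\int_0^uX_i$. So $\Psi$ maps $\mathcal K$ to itself, and by Brouwer's theorem it has a fixed point $Y$.

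Every value $\ell$ of $Y$ satisfies $\min\{A(\ell),F(\ell)\}\le\ell\le A(\ell)$. The corresponding $q$ is nonnegative, with $y_i\ge\sqrt{V_i}$ whenever $q_i>0$. By Lemma \ref{exc}(b) it lies in $\G$. Since $\int_0^1Y=EX$, the average of these points is $\bar q$.
\end{proof}

Thus linear functions can be optimized over $\G$ by linear programming, up to the error of the grid. The appendix completes the proof of Theorem \ref{alg}(b) by choosing the grid and recovering a single solution.

A binding capacity changes the complexity of the problem. The randomized Exponential Time Hypothesis states that 3-SAT has no bounded-error algorithm whose running time is subexponential in the number of variables.

\begin{thm}\label{hard}
Assume this hypothesis. There is a constant $a>0$ such that no randomized algorithm, running in time polynomial in the input length and $B$, always returns a feasible $Q$ with
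\[
EM(Q)\le n^{1/(\log\log n)^a}M^*.
\]
This holds even if $T$ is fixed, $\kappa=1$, $m_i\in\{1,2\}$, $m\ge Pm$, $\sigma_i^2\ge1$ for all $i$, and each customer tries at most one substitute.
\end{thm}

The proof, which applies Theorem \ref{fixed} in both directions, is in the appendix.

\section{Analysis of Examples}

In this section $m_i=o_i=1$, so $M(Q)$ is the expected number of lost customers plus unsold units.

\emph{Symmetric networks.} Let $b_i=\beta\ge1$, and let all row and column sums of $P$ equal $1-\epsilon$. Suppose that
\[
\chi=\epsilon\Big(\sum_kG_{ki}^2\Big)^{1/2}\le1
\]
does not depend on $i$. The vector $q=(\beta-\chi\sqrt\beta)\mathbf 1$ lies in $\G$ and has $\Delta(q)=n\chi\sqrt\beta$. By \eqref{ymin}, every point of $\G$ has $\Delta=\epsilon|\ell|\ge0.4\,n\chi\sqrt\beta$. Using Lemma \ref{scale}, and scaling down to meet the capacity, we find that $R$ is of order $(n\beta-C)^++n\chi\sqrt\beta$. Theorem \ref{random} now shows that, up to a factor $O(\log(2/\epsilon))$, the optimal cost is
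\begin{equation}\label{three}
(n\beta-C)^+\ +\ n\beta\,E|T/t-1|\ +\ n\chi\sqrt\beta .
\end{equation}

The three terms correspond to capacity, replenishment time and substitution. Without substitution $\chi=1$. Hence substitution can improve the order of the cost only if the relative capacity shortfall and the relative deviation of $T$ are both small compared with $\beta^{-1/2}$. For exponential $T$ the second term is $2n\beta/e$, and no network improves the order.

The factor $\chi$ depends strongly on the geometry of the network. For uniform substitution, $p_{ij}=(1-\epsilon)/n$, we have $\chi^2=\epsilon^2+(1-\epsilon^2)/n$. Suppose instead that products are described by $d$ attributes on a large periodic grid, and that customers move to a random neighbor. As the grid grows, Parseval's identity gives
\[
\chi^2\asymp\epsilon^2\int_{[-\pi,\pi]^d}(\epsilon+\|\theta\|^2)^{-2}\,d\theta .
\]
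For small $\epsilon$, $\chi$ is therefore of order $\epsilon^{d/4}$ for $d\le3$, $\epsilon\sqrt{\log(1/\epsilon)}$ for $d=4$, and $\epsilon$ for $d\ge5$. Substitution between adjacent sizes thus pools much less than uniform substitution with the same $\epsilon$. The same critical dimension occurs for the divisible sandpile \citep{lmpu}.

\emph{Negative safety stock.} Let $T$ be fixed and $C=\infty$. Take $k$ main products with $b_i=k^2$, whose customers switch uniformly to $k$ backup products. The backups have $b_i=1$ and no substitutes. The vector $Q=b$ is optimal for the fluid program. It costs $\Omega(k^2)$, which is the order of $\sqrt{nB}$, because each main product has $\Omega(k)$ expected unsold units.

Now give each main product $k^2-k$ units and each backup $k+1-\sqrt{2k+1}$ units. This vector is in $\F_1$ and has $\Delta=k\sqrt{2k+1}$, so $M^*=O(k^{3/2}\log k)$. Understocking the main products passes their fluctuations to the backups, where they average out.

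\section{Conclusions and Extensions}

For bounded cost ratios, the optimal mismatch cost under Markov chain substitution is determined up to a logarithmic factor by the program \eqref{R} and the mean absolute deviation of the replenishment time. Policies within this factor can be computed under the conditions of Theorem \ref{alg}. Limited storage combined with unequal margins is a computational obstacle, under the hypothesis of Theorem \ref{hard}.

Our bounds concern orders of magnitude, and we have not optimized their constants. They are most informative when substitution is strong and deliveries are regular. The logarithm is necessary for our formula, but we do not know whether another algorithm achieves a constant factor when $C\ge B$. It also remains open whether the condition $\sigma_i^2\ge1$ can be removed from Theorem \ref{alg}(b), and how the formula changes when products occupy different amounts of space.

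\appendix
\section{Appendix}

\subsection{Proof of Lemma 1 (Excessive vectors)}

Let $g^J_k$ be the expected value of $g$ at the first product of $J$ met by a search from $k$, counting zero if there is none. By optional stopping $g^J\le g$, with equality on $J$. If $g=f^i$ and $i\in J$, the strong Markov property gives equality everywhere. The sum in (a) equals $\lambda\cdot g^J$, which proves (a).

For (b), let $J$ be the support of $q$. The vector $g^J-Pg^J$ vanishes outside $J$, and on $J$ it is at least $g-Pg\ge0$. Multiplying by $G$ gives $g^J=\sum_{j\in J}\beta_jf^j$ with $\beta_j\ge0$. Hence
\[
g\cdot(b-q)\ge g^J\cdot(b-q)=\sum_{j\in J}\beta_jy_j(q).
\]
The first claim follows from the triangle inequality for the seminorm $(\sum_kq_kx_k^2)^{1/2}$. The second follows from $\sum_j\beta_j\ge g^J_i=g_i$ for $i\in J$. \qed

\subsection{Proof of Lemma 2 (Variance identity)}

Jensen's inequality gives $\gamma_{ij}\ge0$. Write $f=f^i$, and $f^2$ for its coordinatewise square. We have $(Pf)_j=f_j$ for $j\ne i$, and $(Pf)_i=1-1/G_{ii}$. Thus
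\[
\gamma_{ij}=(Pf^2-f^2)_j+1_{\{j=i\}}\,\eta_i/G_{ii}.
\]
Multiply by $\ell_j$, sum over $j$, and use $P^\top\ell-\ell=q-b$. This gives
\[
\sum_j\gamma_{ij}\ell_j=(q-b)\cdot f^2+\eta_iy_i=V_i-\sigma_i^2+\eta_iy_i,
\]
as required. \qed

\subsection{Completion of Theorem 1 (The logarithm is necessary)}

Take $m_i=o_i=b_i=1$, $C=\infty$, $\epsilon=n^{-1/2}$, and $p_{ij}=(1-\epsilon)/n$ for all $i,j$. By Section 6, $R=O(\sqrt n)$. Suppose $M(Q)\le\sqrt n\log n/20$, with $n$ large.

Successive inspections form an independent uniform sequence of products, which we extend indefinitely. Let $N$ be the number of inspections in the cycle. Each failed inspection loses the customer with probability $\epsilon$, so
\[
EN\le n+M(Q)/\epsilon\le n+n\log n/20 .
\]
If $k$ products are stocked, expected sales are at most $kEN/n$. They are also at least $n/2$, so $k=\Omega(n/\log n)$.

Let $j=\lceil4n+n\log n/5\rceil$. Then $N\le j$ with probability at least $3/4$. The number of stocked products missed by the first $j$ inspections has mean $k(1-1/n)^j=\Omega(n^{4/5}/\log n)$. Its variance is at most its mean, since the indicators are negatively correlated. By Chebyshev's inequality, with probability at least $1/2$ there are $\Omega(n^{4/5}/\log n)$ unsold units. This contradicts the bound on $M(Q)$. \qed

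\subsection{Proof of Theorem 3(b) (Arbitrary margins)}

Normalize $\max_im_i=1$, and note that $B\ge f^i\cdot b\ge\sigma_i^2\ge1$. Let $H(x)=\max_{q\in\G}x\cdot q$. Fix $\tilde m\in[0,2]^n$ and $\zeta\in(0,1)$.

\emph{The grid.} Let $q\in\G$, and let $q'=(1-\zeta)q+u$ with $u\ge0$ and $|u|\le\zeta^2/16$. Then $q'\in\G$, because
\[
f^i\cdot q'+\sqrt{V_i(q')}\le\sqrt{1-\zeta}\,f^i\cdot b+\zeta^2/16+\zeta/4\le f^i\cdot b .
\]
Take $u=\zeta^2\mathbf 1/(32n)$, and round the overflow of $q'$ down to multiples of $\delta=\zeta^2/(64n^2)$. By \eqref{flow}, this moves $q'$ by at most $2n\delta=\zeta^2/(32n)$ in the $1$-norm, so the result has the same form. Hence the grid of step $\delta$ contains the overflow of a point of $\G$ whose $\tilde m$-value is at least $H(\tilde m)-2\zeta B$. Each coordinate has at most $1+G_{ii}B/\delta$ grid values.

\emph{The linear program.} Consider the marginals that satisfy \eqref{U}, \eqref{Lo} and a given lower bound on $\tilde m\cdot\bar q$. They form a polytope defined by inequalities of polynomial encoding length. Given a separation oracle, the ellipsoid method finds a point in such a polytope, or proves it empty, in polynomial time \citep{gls}.

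Our oracle checks the probability constraints and the objective bound. It checks \eqref{U} and \eqref{Lo} only at the polynomially many vectors $X(u)$, and we stop as soon as a candidate passes. Until then, all its answers are valid separating inequalities. So we either find marginals to which Lemma \ref{exact} applies, or correctly conclude that the polytope is empty. Bisection on the bound gives
\[
\bar q\in\operatorname{conv}\G,\qquad \tilde m\cdot\bar q\ge H(\tilde m)-\epsilon,\qquad \epsilon=3\zeta B .
\]

\emph{Recovering a solution.} Let $N=\lceil120nB\rceil$ and $\tau=1/(NB)$, and choose $\zeta$ so that $\epsilon=N^{-2}$. Take $\tilde m=m+\xi$, where the $\xi_i$ are independent and uniform on $\{\tau,2\tau,\dots,N\tau\}$. Every $\epsilon$-optimal $q\in\operatorname{conv}\G$ satisfies
\[
H(\tilde m)-H(\tilde m-\tau e_i)-\epsilon\le\tau q_i\le H(\tilde m+\tau e_i)-H(\tilde m)+\epsilon .
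\]
The first differences of $H$ lie in $[0,\tau B]$, and the second differences telescope when averaged over $\xi_i$. So $q_i$ is confined to an interval of expected length at most $B/N+2\epsilon/\tau=3B/N$. By Markov's inequality, with probability at least $1/2$ the point $\bar q$ is within $1$-norm distance $1/20$ of an exact maximizer $q^*\in\G$.

In that event let $y=y_i(q^*)\ge0.4$. Then $y_i(\bar q)\ge y-1/20\ge7y/8$ and $V_i(\bar q)\le y^2+1/20\le2y^2$. Hence $\bar q\in\F_{1/2}$. We test this condition and repeat until it holds.

Finally let $R_0=\min_\G\Delta\le R$. Since $\xi\cdot\bar q\le1$ and $H(\tilde m)\ge H(m)$, we have $\Delta(\bar q)\le R_0+2$. By \eqref{flow} and \eqref{ymin},
\[
R_0\ge0.4\sum_iw_iG_{ii}\ge0.4\max_kv_k=0.4 .
\]
Thus $\Delta(\bar q)\le6R$, and $|\bar q|\le B\le C$. \qed

\subsection{Proof of Theorem 4 (Hardness under limited capacity)}

\cite{manurangsi} proves the following under the Exponential Time Hypothesis, for some constant $a'>0$. Given a graph on $N$ vertices and $k\le N$, let $K=\binom k2$ and $\delta=N^{-1/(\log\log N)^{a'}}$. No polynomial algorithm distinguishes graphs with a $k$-clique from graphs in which every $k$ vertices span at most $\delta K$ edges. The same reduction applies to randomized algorithms under the randomized hypothesis. We may assume that $k\ge2$, that there are at least $K$ edges, and that $1/N\le\delta\le1/4$.

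Let $J=N^3$ and $\beta=16J^2$. Each edge $e$ is a product with margin $1$ and $b_e=\beta$. Each nonisolated vertex gives $J$ products, its copies, with margin $2$, no first-choice demand and no substitutes. A customer at $e$ moves to each copy of each endpoint with probability $1/(4J)$. Set $o=m$, $T=1$ and $C=B-K\beta/2$. All restrictions of the theorem hold, and $N\le n\le2N^4$.

For $q\in\F_1$ put $x_e=y_e/\beta\in[0,1]$ and $x(u)=\sum_{e\ni u}x_e$. For a copy $j$ of $u$,
\[
y_j+q_j=4Jx(u),\qquad q_j\le V_j\le q_j+N .
\]
Moreover $\Delta=2\sum_jy_j$, summed over all copies. By \eqref{flow}, the capacity constraint reads
\begin{equation}\label{cap}
\beta\sum_ex_e+\Delta\ge K\beta .
\end{equation}

Suppose there is a $k$-clique. Take $y_e=\beta$ on its edges and $y_e=4J=\sqrt\beta$ on the others. For a copy $j$ of $u$, take $y_j=\min\{4Jx(u),\sqrt{4Jx(u)+N}\}$. This defines a point of $\F_1$ that satisfies \eqref{cap}. We have $4Jx(u)\le4Jk+N$ on the clique and $4Jx(u)\le N$ elsewhere. Therefore
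\[
R\le2J\big(2k\sqrt{Jk}+N\sqrt{2N}\big)\le7(Jk)^{3/2}.
\]

Suppose instead that every $k$ vertices span at most $\delta K$ edges, and let $q$ be feasible. We claim that
\begin{equation}\label{no}
\Delta(q)\ge(Jk)^{3/2}\delta^{-1/4}/16 .
\end{equation}
This is clear if $\Delta\ge K\beta/2$, so by \eqref{cap} we may assume $\sum_ex_e\ge K/2$.

Every stocked product has $2y_i^2\ge y_i+q_i$, and so does every unstocked product with $y_i\ge1/2$. For edges this gives $y_e\ge\sqrt{\beta/2}$, so $4Jx(u)\ge1/2$ at every nonisolated vertex. For copies it then gives $y_j\ge\sqrt{2Jx(u)}$. Hence $\Delta\ge J^{3/2}\sum_u\sqrt{x(u)}$.

To bound this sum from below, decrease $x$ until $\sum_ex_e=K/2$. Call $u$ heavy if $x(u)\ge k\sqrt\delta$. The number of heavy vertices is $h\le K/(k\sqrt\delta)$. If $h\ge k$, averaging over $k$-subsets shows that they span at most $\delta h^2/2\le K/4$ edges. If $h<k$, they span at most $\delta K\le K/4$ edges. So the sum of $x(u)$ over the other vertices is at least $K/4$, and
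\[
\sum_u\sqrt{x(u)}\ge\frac K{4k^{1/2}\delta^{1/4}}\ge\frac{k^{3/2}}{16\,\delta^{1/4}} .
\]
This proves \eqref{no}.

By Theorem \ref{fixed}, $M^*=O((Jk)^{3/2}\log n)$ in the first case. In the second, every feasible $Q$ costs $\Omega((Jk)^{3/2}\delta^{-1/4})$. For $a=a'+1$, the ratio of these bounds grows faster than $n^{1/(\log\log n)^a}$. The cycle profit lies in $[-2C,2C]$, so polynomially many simulated cycles estimate $M(Q)$ within $1$ with high probability. By Markov's inequality, an algorithm as in the theorem would distinguish the two cases with bounded error. \qed

\end{document}
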